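# Rigidity and Conservatism of Constraint-Wise Lipschitz Reformulations of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Lee and Panagou make the minimizer of a parametric Quadratic Program (QP) Lipschitz by replacing each constraint with a ball around a known feasible input. They conjecture that off-center balls work too. We ask which convex replacements work when each constraint is replaced on its own, by a common rule that sees only its normal and its slack. With $m\ge3$ inputs, an orthogonally equivariant rule that always yields a locally Lipschitz minimizer must use concentric balls at all positive slacks, so their rule is the largest of this kind. With $m\ge2$, a smooth bounded rule must use nested sets, which disproves the conjecture. For arbitrary rules, fixed $m\ge2$ and at least $m$ constraints, the least conservatism compatible with Lipschitz constant $L$, averaged over constraint normals, has exact order $L^{-1/(m-1)}$. An explicit polyhedral rule attains this order without constraint qualifications.

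## I. INTRODUCTION

We consider parametric QPs

$$\min_{u\in\mathbb R^m}\ \|u-\pi_{\rm des}(x)\|^2\quad\text{s.t.}\quad a_i(x)^\top u\le b_i(x),\quad i=1,\dots,p, \tag{1}$$

with state $x\in\mathcal X\subset\mathbb R^n$, unit normals $a_i(x)$ and feasible set $K(x)$. The minimizer can fail to be Lipschitz even for smooth, strictly feasible data [2]. When it is used as a feedback law, the usual uniqueness theorem for closed-loop trajectories then does not apply.

Agrawal, Lee and Panagou [1] start from a Lipschitz feasible input $\pi_{\rm f}(x)$ and shrink the feasible set around it. Put $v=u-\pi_{\rm f}$ and $s_i=b_i-a_i^\top\pi_{\rm f}\ge0$, so that the constraints read $a_i^\top v\le s_i$. They consider two replacements for such a constraint:

$$\|v\|\le s_i, \tag{2}$$

$$a_i^\top v+\|v\|^2/(2k)\le s_i,\qquad k>0. \tag{3}$$

The first gives a Second-Order Cone Problem (SOCP), whose minimizer they prove to be Lipschitz. It is conservative because it restricts motion away from a constraint as much as motion toward it. The second retains the direction $a_i$, and they conjecture that its minimizer is also Lipschitz [1, Conjecture 1]. The next example shows the difficulty.

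**Example 1.** Let $m=2$, $\mathcal X=[-\frac12,\frac12]^2$, $\pi_{\rm f}=0$, $\pi_{\rm des}=(2,0)$, and

$$a_{1,2}=(\cos x_1,\pm\sin x_1),\qquad b_{1,2}=1\pm x_2 .$$

For $x_1\neq0$, the two circles given by (3) cross on the line $v_2=x_2/\sin x_1$. At $x_2=0$ the minimizer is a crossing point, with independent constraint gradients and positive multipliers. It therefore remains a crossing point for small $x_2$. Thus $\partial v_2/\partial x_2=1/\sin x_1$, which is unbounded near $x=0$.

One might try another power of the norm, or ellipsoids, or some other shape. This paper studies all such constraint-wise replacements together.

*Literature Review:* Lipschitz minimizers are classically obtained from linear independence or constant rank conditions [3], [4]; see [5] for a survey. Example 1 uses the mechanism of Robinson's counterexample [2] and of [1, Example 2].

If the constraint matrix is constant, the minimizer is Lipschitz in the right-hand side [6]. Recent work studies the exact modulus [7] and the hardness of computing it [8]. Wu, Liu, Egerstedt and Jiang [9] obtain Lipschitz controllers by reshaping the feasible set with a fixed collection of normals. Our construction uses their idea, and what we add to it is the choice of normals and the rate.

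Other methods treat the constraints jointly, for instance by log-sum-exp smoothing [10] or weighted centroids [11]. We know of no earlier classification of constraint-wise reformulations, and no lower bound that applies to all of them.

*Contributions:* For rules that replace every constraint separately, using only $(a_i,s_i)$, we

- show that (2) is the largest orthogonally equivariant Lipschitz rule at positive slacks when $m\ge3$;
- show that smooth bounded Lipschitz rules are nested when $m\ge2$;
- determine the optimal mean conservatism, of order $L^{-1/(m-1)}$, when $p\ge m\ge2$;
- prove for $p\ge m\ge2$ that a uniformly small conservatism forces $L$ to be exponential in $m$, a cost that joint treatment of the constraints avoids.

The negative results share one cause. Where replaced constraints meet and one of them can move, their normals must be either exactly dependent or well conditioned. A Lipschitz rule must therefore round normals to a discrete set. Symmetry or smoothness leaves room for only one normal at each point. For $m\ge3$, rounding to rational directions achieves the optimal order.

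## II. PRELIMINARIES

Let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere of $\mathbb R^m$. Integrals over $\mathbb S$ use the uniform probability measure. We write $t_+=\max(t,0)$, and $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $m$. A boundary point of a closed convex set is a *smooth point* if it has exactly one outer unit normal.

**Definition 1.** A **rule** assigns to each $(a,s)\in\mathbb S\times[0,\infty)$ a closed convex set with

$$0\in C(a,s)\subset\{v: a^\top v\le s\}.$$

It is **equivariant** if $C(Ra,s)=RC(a,s)$ for every orthogonal $R$. It is **smooth and bounded** if its sets are bounded and $C(a,s)=\{v:g(a,v)\le s\}$, where $g$ is continuous, $g$ is convex in $v$, $g(a,0)=0$, and $\nabla_vg$ exists and is continuous on $\{g>0\}$.

Both (2) and (3) are equivariant, smooth and bounded. A rule replaces $K(x)$ by

$$\Phi_C(x)=\pi_{\rm f}(x)+\bigcap_{i=1}^p C(a_i(x),s_i(x))\subset K(x).$$

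For a list $z=(a_i,s_i)_{i\le p}$, let $P(z,y)$ be the projection of $y$ onto $\bigcap_iC(a_i,s_i)$. The reformulated minimizer is then

$$\pi_C=\pi_{\rm f}+P(z,\pi_{\rm des}-\pi_{\rm f}).$$

Lists are compared using $d(z,z')=\max_i(\|a_i-a_i'\|+|s_i-s_i'|)$.

**Definition 2.** A rule is **regular** if, for $p=2$, the map $P$ is locally Lipschitz wherever both slacks are positive. Its **Lipschitz constant** $L_p(C)$ is the least $L\in[0,\infty]$ such that

$$\|P(z,y)-P(z',y)\|\le L\,d(z,z') \tag{4}$$

for all $y\in\mathbb B$ and all lists of length $p$ with slacks in $(0,1]$.

Repeating a constraint shows that $L_p(C)$ is nondecreasing in $p$.

**Definition 3.** The **conservatism** of a rule in direction $a$ is the largest slack of an input that it rejects:

$$\mu(a)=\sup\{(s-a^\top v)_+:\ s\in(0,1],\ v\in\mathbb B\setminus C(a,s)\}.$$

Its **mean conservatism** is $\bar\mu(C)=\int_{\mathbb S}\mu$.

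Here $\mathbb B$ is the normalized operating range around $\pi_{\rm f}$. If $L_1(C)<\infty$, then $\mu$ is lower semicontinuous, so the integral exists.

We use two classical theorems.

- **Beck's theorem** [12]. For each $d\ge2$ there are $\alpha_d,\gamma_d>0$ such that, for any $N$ points in $\mathbb R^d$, either some affine hyperplane contains at least $\alpha_dN$ of them, or they span at least $\gamma_dN^d$ affine hyperplanes.
- **Khinchin's flatness theorem** (see [13]). There is $\phi=\phi(m)\ge1$ such that every convex body $Z\subset\mathbb R^m$ without integer points satisfies $\max_Z\ell^\top v-\min_Z\ell^\top v\le\phi$ for some nonzero $\ell\in\mathbb Z^m$.

### Problem Statement

We keep the hypotheses of [1].

**Assumption 1.** The functions $a_i,b_i,\pi_{\rm des},\pi_{\rm f}$ are Lipschitz, $\|a_i\|=1$, and $\pi_{\rm f}$ is bounded with $\pi_{\rm f}(x)\in K(x)$.

Under this assumption $z(x)$ is Lipschitz. Conversely, $P$ is itself the reformulated minimizer of one QP, namely the one with state $x=(z,y)$, $b_i=s_i$, $\pi_{\rm des}=y$ and $\pi_{\rm f}=0$. This QP has linear data, satisfies Assumption 1, and is strictly feasible at positive slacks. So any rule that makes $\pi_C$ Lipschitz for all QPs satisfying Assumption 1 is regular and has $L_p(C)<\infty$.

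**Problem 1.** Which rules are regular? How small can the conservatism be when $L_p(C)\le L$?

## III. SOLUTION

### A. Rigidity

Our main tool is Lemma 1 in the appendix. Suppose several convex sets share a smooth point and have independent normals $n_1,\dots,n_q$ there. If the first boundary moves at unit normal speed, then some projection onto the intersection moves at speed at least $1/\operatorname{dist}(n_1,\operatorname{span}\{n_2,\dots,n_q\})$.

**Theorem 1.** *Let $C$ be a regular rule.*

1. *If $m\ge3$ and $C$ is equivariant, then $C(a,s)=\varrho(s)\mathbb B$ with $0\le\varrho(s)\le s$ for all $s>0$. In particular, $\Phi_C(x)$ lies in the SOCP ball of [1] whenever all slacks are positive.*
2. *If $m\ge2$ and $C$ is smooth and bounded, then for all $a,a'\in\mathbb S$ and $s>0$ there is $s'>0$ with $C(a,s)=C(a',s')$. In particular, the sets with positive slack are totally ordered by inclusion.*

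*Proof.* [First Claim] Fix $D=C(a,s)$ with $s>0$. We may assume $D\ne\{0\}$.

Suppose $D$ has empty interior. Its span is invariant under the orthogonal maps fixing $a$, so it is $\mathbb Ra$ or $a^\perp$. Take $0\ne v\in D$. There are $a'\to a$ with $D\cap C(a',s)\subset v^\perp$: in the first case take any $a'\neq\pm a$, and in the second take $a'$ proportional to $a+tv$. The projection of $v$ onto this intersection is $0$, whereas it is $v$ when $a'=a$. This contradicts continuity, so $D$ has interior.

Let $v$ be a smooth point of $D$ with normal $n$, and suppose that $v$ and $n$ are independent. The skew-symmetric matrix $\Omega=nv^\top-vn^\top$ satisfies $n^\top\Omega v>0$. Since $m\ge3$, there are rotations $R\to I$ with $Rv=v$ and $Rn\ne\pm n$. Apply Lemma 1 with

$$D_1=D,\qquad D_2=C(Ra,s),\qquad D^t=C(e^{t\Omega}a,s),\qquad \xi=\Omega v.$$

If $L$ is a local Lipschitz constant of $P$ at $((a,s),(a,s),v)$, we obtain

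$$0<n^\top\Omega v\le L\|\Omega\|\,\|n-Rn\|.$$

This fails as $R\to I$. Hence $v$ is a multiple of $n$ at every smooth point.

The boundary $\partial D$ is locally the graph of a convex function. We have shown that $\|v\|^2$ has zero derivative almost everywhere along it, so $\|v\|$ is locally constant on $\partial D$. The boundary of a convex set with interior is either connected or a pair of parallel hyperplanes, and the second case is now excluded. Thus $\partial D$ lies in a sphere centered at $0$, and $D$ is the corresponding ball. Its radius is at most $s$ by Definition 1, and is independent of $a$ by equivariance.

[Second Claim] Where $g>0$, convexity gives $v^\top\nabla_vg\ge g>0$. So $n(a,v)=\nabla_vg/\|\nabla_vg\|$ is defined and continuous there.

Fix such a pair $(a,v)$ and write $n=n(a,v)$. Suppose $a'$ is near $a$ and $n(a',v)\neq n$. Apply Lemma 1 with $\xi=n$ and

$$D_1=C(a,g(a,v)),\quad D_2=C(a',g(a',v)),\quad D^t=C(a,g(a,v+tn)).$$

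It gives $1\le\Lambda\|n-n(a',v)\|$ with $\Lambda$ independent of $a'$. This is impossible for $a'$ close enough to $a$. Hence $n(\cdot,v)$ is locally constant on $\{a:g(a,v)>0\}$.

Now fix $D=C(a,s)$ with $s>0$. Its boundary $\Sigma$ is a compact connected $C^1$ hypersurface enclosing $0$. Let $T$ be the set of $a'$ for which $g(a',\cdot)$ is constant on $\Sigma$. This set is closed and contains $a$.

Let $a'\in T$, with constant value $s'$. Some $v\in\Sigma$ has $a'^\top v>0$, so $v\notin C(a',0)$ and $s'>0$. A convex function vanishing at $0$ takes the value $s'$ at most once on each ray, so $C(a',s')=D$.

For $a''$ in a small connected neighborhood of $a'$, compactness gives $g(a'',\cdot)>0$ on $\Sigma$. Therefore $n(a'',v)=n(a',v)$ is normal to $\Sigma$ at every $v\in\Sigma$, and $a''\in T$. So $T$ is also open, and $T=\mathbb S$. ∎

**Remark 1.** The first claim has a converse. By [1, Lemma 2], every locally Lipschitz radius with $0\le\varrho(s)\le s$ gives a regular rule.

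### B. Lower Bounds for Arbitrary Rules

We now drop both symmetry and smoothness.

**Theorem 2.** *Let $p\ge m\ge2$ and $1\le L<\infty$, and let $C$ be any rule with $L_p(C)\le L$. Then*

1. *$\bar\mu(C)\gtrsim L^{-1/(m-1)}$;*
2. *if $\mu(a)<\varepsilon\le1/100$ for all $a\in\mathbb S$, then $L\ge\frac15(17\varepsilon)^{-(m-1)}$.*

*Proof.* Both claims use Lemma 2 in the appendix, which makes many replaced constraints pass through one point.

[First Claim] Let $\varepsilon_m\le1/100$ be a small constant depending only on $m$. It suffices to prove $L\gtrsim\varepsilon^{1-m}$ whenever $2\bar\mu<\varepsilon\le\varepsilon_m$.

The set $\{\mu<\varepsilon\}$ has measure at least $1/2$. By averaging over $a_0$, it meets some cap $\{a:a^\top a_0\ge1/2\}$ in measure $\gtrsim1$. Apply Lemma 2, taking $\mathcal A=\mathcal A_0$ to be a maximal $9\varepsilon$-separated subset of this intersection. The vectors $n_a$ with $a\in\mathcal A_1$ are $\varepsilon$-separated and lie in an open hemisphere. Their number is $N\gtrsim\varepsilon^{1-m}$.

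Suppose $m\ge3$. By separation, any linear hyperplane contains $\lesssim\varepsilon^{2-m}$ of these vectors, which is less than $\alpha_{m-1}N$ if $\varepsilon_m$ is small. Project centrally onto $\{a_0^\top v=1\}$ and apply Beck's theorem. The vectors span $\gtrsim N^{m-1}$ linear hyperplanes. Hence some $m-2$ independent vectors among them, with span $U$, extend to $\gtrsim N$ distinct hyperplanes $U+\mathbb Rn_a$. For $m=2$ the same conclusion holds with $U=\{0\}$.

These hyperplanes cut distinct lines in the plane $U^\perp$, and two of the lines make an angle $\lesssim1/N$. The corresponding vectors $n,n'$ satisfy

$$0<\operatorname{dist}(n',U+\mathbb Rn)\lesssim1/N.$$

By Lemma 2 this distance is at least $1/(5L)$. So $L\gtrsim N\gtrsim\varepsilon^{1-m}$.

[Second Claim] Fix $a_0\in\mathbb S$. Apply Lemma 2 with $\mathcal A_0=\{a_0\}$ and with $\mathcal A\ni a_0$ a finite $\varepsilon$-net of the cap $\{a^\top a_0\ge1/2\}$. Every point of the cap is then within $5\varepsilon$ of some $n_a$.

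Starting from $n_1=n_{a_0}$, we choose independent vectors $n_1,\dots,n_m$ among the $n_a$. Given the first $j<m$, put

$$V=\operatorname{span}\{n_1,\dots,n_j\},\qquad U=\operatorname{span}\{n_2,\dots,n_j\},\qquad\delta_j=\operatorname{dist}(n_1,U).$$

Let $\zeta\in V\cap U^\perp$ be the unit vector with $\zeta^\top n_1=\delta_j$, and let $\omega$ be a unit vector orthogonal to $V$. The unit vector

$$c=\sqrt{1-36\varepsilon^2}\,\frac{n_1+\zeta}{\|n_1+\zeta\|}+6\varepsilon\,\omega$$

satisfies $c^\top n_1=c^\top\zeta\ge0.7$. Since $\|n_1-a_0\|\le0.04$, it lies in the cap. Choose $n_{j+1}$ within $5\varepsilon$ of $c$. Then

$$\varepsilon\le\operatorname{dist}(n_{j+1},V)\le11\varepsilon,\qquad\zeta^\top n_{j+1}\ge0.65.$$

So independence is preserved. Subtracting from $n_1$ the multiple of $n_{j+1}$ that cancels its $\zeta$-component gives

$$\delta_{j+1}\le\frac{11\varepsilon}{0.65}\,\delta_j\le17\varepsilon\,\delta_j.$$

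Since $\delta_1=1$, Lemma 2 yields $1/(5L)\le\delta_m\le(17\varepsilon)^{m-1}$. ∎

### C. Constructing an Optimal Rule

Fix an integer $Q\ge9\phi$. For $m\ge3$, define

$$W=\Big\{\frac{q}{\|q\|}:q\in\mathbb Z^m,\ 0<\|q\|\le Q\Big\},\qquad \eta(a)=\sup_{\ell\in\mathbb Z^m\setminus\{0\}}\frac{9\phi/Q-|\ell^\top a|}{\|\ell\|}.$$

The function $\eta$ bounds the local spacing of $W$, which is wide near hyperplanes with a short integer normal. For $m=2$, let $W$ consist of $2Q^2$ equally spaced unit vectors, and let $\eta=\pi/Q^2$. In both cases set

$$C_Q(a,s)=\{v:\ w^\top v\le\beta_w(a,s)\ \ \forall w\in W\},$$

where

$$\beta_w(a,s)=\big(\min(s,1)+\|w-a\|-2\eta(a)\big)_+ .$$

The reformulated problem is again a QP, now with a constant constraint matrix:

$$\min_u\ \|u-\pi_{\rm des}(x)\|^2\quad\text{s.t.}\quad w^\top(u-\pi_{\rm f}(x))\le\min_i\beta_w(a_i(x),s_i(x))\quad\forall w\in W. \tag{5}$$

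**Theorem 3.** *Let $m\ge2$. Then*

1. *$C_Q$ is a rule, so (5) has a unique minimizer, and it lies in $K(x)$;*
2. *inequality (4) holds with $L=3m^{m/2}Q^m$ for every $p$, all $y\in\mathbb R^m$ and all nonnegative slacks, so the minimizer is Lipschitz on $\mathcal X$ under Assumption 1;*
3. *$\bar\mu(C_Q)\lesssim Q^{-m/(m-1)}$ and $\sup_a\mu(a)\lesssim Q^{-1}$.*

*Proof.* We use the properties of $W$ and $\eta$ in Lemma 3 of the appendix.

[First Claim] Since $\beta_w\ge0$, we have $0\in C_Q(a,s)$. Write $a=\sum\lambda_ww$ with $\lambda_w\ge0$, using only those $w$ with $\|w-a\|\le\eta=\eta(a)$. Put $\hat s=\min(s,1)$. For these $w$,

$$\beta_w\le(\hat s-\eta)_+\le\hat s(1-\eta)\le\hat s\,w^\top a.$$

Hence every $v\in C_Q(a,s)$ satisfies $a^\top v\le\hat s\sum\lambda_ww^\top a=\hat s\le s$.

[Second Claim] Fix $y$, and project it onto $\{v:w^\top v\le\beta_w\ \forall w\}$ for an arbitrary vector $\beta\ge0$. By the optimality conditions and Carathéodory's theorem, the projection equals

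$$y-W_I^\top(W_IW_I^\top)^{-1}(W_Iy-\beta_I)$$

for some independent, possibly empty, subset $I\subset W$. Here $W_I$ has the elements of $I$ as rows.

The vectors $\beta$ for which a given $I$ satisfies the optimality conditions form a closed polyhedron, and these polyhedra cover the orthant. So along any segment the projection is continuous and piecewise affine in $\beta$.

The singular values of $W_I$ are at most $\sqrt m$, and their product is at least $Q^{-m}$. The smallest is therefore at least $m^{-(m-1)/2}Q^{-m}$. It follows that the projection changes by at most $m^{m/2}Q^m\|\beta-\beta'\|_\infty$. Finally, each right-hand side in (5) changes by at most $3d(z,z')$.

[Third Claim] Let $v\in\mathbb B$, $s\le1$ and $s-a^\top v\ge2\eta(a)$. Then $w^\top v\le a^\top v+\|w-a\|\le\beta_w$ for every $w$. Thus $\mu\le2\eta$, and Lemma 3 gives both bounds. ∎

**Corollary 1.** *For all $p\ge m\ge2$ and $1\le L<\infty$,*

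$$\inf\{\bar\mu(C):\ L_p(C)\le L\}\asymp L^{-1/(m-1)}.$$

*Proof.* Theorem 2 gives the lower bound. For the upper bound, take the largest integer $Q$ with $3m^{m/2}Q^m\le L$ and apply Theorem 3. If this $Q$ is below $9\phi$, then $L\lesssim1$, and we use rule (2), which has $L_p\le1$ and $\mu\le2$. ∎

**Remark 2.** For the worst direction, these results place the optimal value of $\sup_a\mu(a)$ between the orders $L^{-1/(m-1)}$ and $L^{-1/m}$. For $m=2$ the first order is attained, because $\eta$ is constant. For $m\ge3$ we have not determined the worst-direction exponent.

## IV. CASE STUDIES

**The conjecture of [1].** Rule (3) uses the ball with center $-ka$ and radius $\sqrt{k^2+2ks}$. For fixed $s$ and different $a$, these balls are not nested. By Theorem 1, the conjecture fails for every $m\ge2$ and $k>0$, already with two constraints and a strictly feasible $\pi_{\rm f}$. For $m\ge3$, no other equivariant shape can repair it, apart from balls centered at $\pi_{\rm f}$.

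**A planar exception.** The restriction $m\ge3$ in the first claim of Theorem 1 is necessary. For $m=2$, consider the equivariant rule

$$C(a,s)=\{v:\|v\|^2+2a^\top v\le0\}.$$

If $v\ne0$ lies in an intersection of such discs, then $tv$ lies in its interior for $0<t<1$. So the intersection, and hence $P$, varies continuously.

Two distinct boundary circles meet only at $0$ and $-a_i-a_j$. Thus $P$ always equals $0$, some $-a_i-a_j$, or the projection onto a single disc. As a continuous selection from finitely many Lipschitz maps, $P$ is locally Lipschitz.

**Treating the constraints jointly.** At $\varepsilon=1/100$, Theorem 2 forces $L\ge5^{m-2}$. A routine use of log-sum-exp smoothing shows that this growth comes from treating the constraints separately. We do not optimize the following bound.

**Proposition 1.** *Let $p\ge2$ and $0<\varepsilon<1$. To each list $z$ with slacks in $[0,1]$ one can assign a nonempty compact convex set $E(z)$ with*

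$$\{v\in\mathbb B:a_i^\top v\le s_i-\varepsilon\ \forall i\}\subset E(z)\subset\{v:a_i^\top v\le s_i\ \forall i\},$$

*such that projection onto $E(z)$ satisfies (4) with $L=O(\varepsilon^{-3}\log p)$. The implied constant is absolute.*

*Proof.* With $\lambda=4\varepsilon^{-1}\log p$, let

$$F(v)=\frac\varepsilon4\|v\|^2+\frac1\lambda\log\sum_ie^{\lambda(a_i^\top v-s_i)},\qquad \chi=\min\Big\{1,\Big(-1-\frac4\varepsilon\min F\Big)_+\Big\}.$$

Set $E=\chi\cdot\{F\le0\}$ if $\chi>0$, and $E=\{0\}$ otherwise. The set $\{F\le0\}$ is feasible and lies in $(5/\varepsilon)\mathbb B$. Since $0$ is feasible, the right inclusion follows. On the left-hand set $F\le-\varepsilon/2$, so $\chi=1$ whenever that set is nonempty. This gives the left inclusion.

Where $\chi>0$, let $v$ maximize $\theta^\top v$ over $\{F\le0\}$, for a fixed $\theta\in\mathbb S$. The Hessian $H$ of $F$ has eigenvalues in $[\varepsilon/2,\varepsilon/2+\lambda]$. Since $\min F<-\varepsilon/4$, strong convexity gives $\|\nabla F(v)\|\ge\varepsilon/2$.

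Move $z$ at unit speed, and let $\dot F$ denote the derivative at fixed $v$. Then $|\dot F|\le6/\varepsilon$ and $\|\nabla\dot F\|\le1+6\lambda/\varepsilon$. Differentiating the equations $F=0$ and $\nabla F=\nu\theta$ gives

$$\dot v=-\dot F\,\frac{H^{-1}\nabla F}{\nabla F^\top H^{-1}\nabla F}+h,\qquad h^\top Hh=-h^\top\nabla\dot F.$$

The first term has norm at most $|\dot F|\sqrt{\operatorname{cond}H}/\|\nabla F\|$, and $\|h\|\le2\|\nabla\dot F\|/\varepsilon$. Also $|\dot\chi|\le24/\varepsilon^2$. So every support point $\chi v$ of $E$ is Lipschitz in $z$ with constant $O(\varepsilon^{-3}\log p)$.

Finally, suppose that corresponding support points of $E$ and $E'$ differ by at most $\delta$. Let $u$ be the projection of $y$ onto $E$. There is $u'\in E'$ with $\|u-u'\|\le\delta$ at which $y-u$ is an outer normal, possibly zero. Then $y+u'-u$ projects to $u'$. Since projections are nonexpansive, the two projections of $y$ differ by at most $2\delta$. ∎

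## V. CONCLUSIONS

For $m\ge3$, the concentric balls of [1] cannot be enlarged by any equivariant constraint-wise rule without losing Lipschitz continuity. Polyhedral rules can be far less conservative. For $p\ge m\ge2$, their mean conservatism reaches the order $L^{-1/(m-1)}$, and no constraint-wise rule does better. Accurate reformulations with many inputs and a moderate Lipschitz constant must therefore use more than the normal and slack of one constraint at a time. The worst-direction exponent for $m\ge3$ and the optimal rate for $2\le p<m$ remain open.

## APPENDIX

**Lemma 1.** *Let $v$ be a smooth point of each of the closed convex sets $D_1,\dots,D_q$, with linearly independent normals $n_1,\dots,n_q$. Let $D^t$ be closed convex sets such that, as $t\downarrow0$,*

1. *$\operatorname{dist}(u,D^t)\to0$ for each $u\in D_1$ near $v$;*
2. *$\partial D^t$ contains a point $v+t\xi+o(t)$;*
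3. *for all $y$ in a fixed neighborhood of $v$, replacing $D_1$ by $D^t$ moves the projection of $y$ onto $\bigcap_jD_j$ by at most $\Lambda t$.*

*Then $|n_1^\top\xi|\le\Lambda\operatorname{dist}(n_1,\operatorname{span}\{n_2,\dots,n_q\})$.*

In each application, the first hypothesis follows from continuity of $P$ for a single repeated constraint.

*Proof.* Suppose $\nu_t$ are outer unit normals of $D^t$ at points tending to $v$. By the first hypothesis, every cluster point of $\nu_t$ is normal to $D_1$ at $v$. Hence $\nu_t\to n_1$.

Let $E_t=(D^t-v)/t$, and choose $\xi_t\in\partial E_t$ with $\xi_t\to\xi$. The supporting half-spaces at $\xi_t$ show that every limit of points of $E_t$ satisfies $n_1^\top w\le n_1^\top\xi$.

Conversely, suppose $w\notin E_t$ along a sequence $t\to0$. The projections of $w$ onto $E_t$ stay bounded, so the unit vectors $\nu_t$ pointing from them to $w$ tend to $n_1$. Since $\nu_t^\top(\xi_t-w)\le0$, we get $n_1^\top w\ge n_1^\top\xi$. Thus every point with $n_1^\top w<n_1^\top\xi$ eventually belongs to $E_t$.

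The same argument applies to each $(D_j-v)/t$, with $\xi=0$. By independence, the limiting open half-spaces have a common point. So the two rescaled intersections converge to

$$\{w:n_j^\top w\le0\ \forall j\}\qquad\text{and}\qquad\{w:n_1^\top w\le n_1^\top\xi,\ n_j^\top w\le0\ \forall j\ge2\},$$

and the projections onto them converge as well [14, Ch. 4].

Take $\bar y=M\sum_jn_j$ with $M$ large. Its projection onto the first set is $0$. Its projection onto the second is the point $w^*\in\operatorname{span}\{n_j\}$ at which all $q$ constraints are active, and

$$\|w^*\|=|n_1^\top\xi|\,/\operatorname{dist}(n_1,\operatorname{span}\{n_2,\dots,n_q\}).$$

The third hypothesis at $y=v+t\bar y$ gives $\|w^*\|\le\Lambda$. ∎

**Lemma 2.** *Let $L_m(C)\le L<\infty$, $0<\varepsilon\le1/100$ and $a_0\in\mathbb S$. Let $\emptyset\ne\mathcal A_0\subset\mathcal A\subset\mathbb S$ be finite sets with $\mu(a)<\varepsilon$ and $a^\top a_0\ge1/2$ on $\mathcal A$. Then there are unit vectors $n_a$, $a\in\mathcal A$, and a set $\mathcal A_1\subset\mathcal A_0$ with $|\mathcal A_1|\ge|\mathcal A_0|/2$, such that*

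1. *$\|n_a-a\|\le4\varepsilon$ for all $a\in\mathcal A$;*
2. *if $a_1\in\mathcal A_1$, $a_2,\dots,a_m\in\mathcal A$, and $n_{a_1},\dots,n_{a_m}$ are independent, then*

$$\operatorname{dist}(n_{a_1},\operatorname{span}\{n_{a_2},\dots,n_{a_m}\})\ge\frac1{5L}.$$

*Proof.* **Step 1** [Placing a point on the boundary]. For $a\in\mathcal A$, $\|v\|\le1/2$ and $a^\top v>0$, define

$$\tau_a(v)=\min\{s\in(0,1]:v\in C(a,s)\}\in[a^\top v,\ a^\top v+\varepsilon].$$

The bounds follow from Definitions 1 and 3, and the minimum exists because $P$ is continuous. Since each $C(a,s)$ is convex and contains $0$, the function $\tau_a$ is nondecreasing along rays.

The point $v$ lies on the boundary of $C(a,\tau_a(v))$. Otherwise that set would contain a small simplex with $v$ in its interior. For slightly smaller $s$, the projections of its vertices onto $C(a,s)$ would still enclose $v$, contradicting minimality.

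**Step 2** [Almost every point is smooth]. The sets $C(a,s)\cap\mathbb B$, $s\in(0,1]$, all contain the ball of radius $1/4$ around $-a/2$. They are $L$-Lipschitz in $s$ for the Hausdorff distance, by (4) and because projection onto $C(a,s)$ maps $\mathbb B$ into itself. So their radial function $\rho(s,\omega)$ about $-a/2$ is Lipschitz on $(0,1]\times\mathbb S$.

By Rademacher's theorem, $\rho$ is differentiable outside a null set. The Lipschitz map $(s,\omega)\mapsto-a/2+\rho(s,\omega)\omega$ sends that set to a null subset of $\mathbb R^m$. Points of differentiability give smooth boundary points. Hence almost every $v$ in Step 1 is a smooth point of $C(a,\tau_a(v))$.

**Step 3** [Estimating the normal]. Let $n$ be the normal at such a point, and let $n_\perp$ be its component orthogonal to $a$. For every unit $\omega\perp a$, the point $v-\varepsilon a+\omega/4$ lies in $\mathbb B$ and has slack at least $\varepsilon$. It therefore belongs to $C(a,\tau_a(v))$. This gives $\|n_\perp\|\le4\varepsilon\,n^\top a$, and so $\|n-a\|\le4\varepsilon$.

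**Step 4** [Choosing the point]. By Fubini's theorem there is $\theta\in\mathbb S$ with $\|\theta-a_0\|\le0.01$ such that Step 2 applies to $t\theta$ for almost every $t\in[\frac14,\frac12]$ and all $a\in\mathcal A$.

Each monotone function $t\mapsto\tau_a(t\theta)$ increases by at most $0.26$ on this interval. So at some such $t<1/2$, all these functions are differentiable and their derivatives average at most $1.04$ over $\mathcal A_0$. Let $n_a$ be the normals at $t\theta$. Let $\mathcal A_1$ consist of those $a\in\mathcal A_0$ with derivative at most $2.08$. By Markov's inequality, it contains at least half of $\mathcal A_0$.

Apply Lemma 1 to $D_j=C(a_j,\tau_{a_j}(t\theta))$ and $D^h=C(a_1,\tau_{a_1}((t+h)\theta))$, with $\xi=\theta$ and $\Lambda=2.25L$. Since $n_{a_1}^\top\theta\ge0.45$, the distance is at least $0.45/(2.25L)=1/(5L)$. ∎

**Lemma 3.** *The set $W$ and the function $\eta$ of Section III-C have the following properties.*

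1. *$\eta$ is $1$-Lipschitz, and $0<\eta\le9\phi/Q\le1$.*
2. *$\det(W_IW_I^\top)\ge Q^{-2m}$ for every independent $I\subset W$.*
3. *Each $a\in\mathbb S$ is a nonnegative combination of vectors $w\in W$ with $\|w-a\|\le\eta(a)$.*
4. *$\int_{\mathbb S}\eta\lesssim Q^{-m/(m-1)}$.*

*Proof.* For $m=2$, all four claims follow from the angular spacing $\pi/Q^2$ and the bound $\sin(\pi/Q^2)\ge Q^{-2}$. Let $m\ge3$.

[First Claim] The function $\eta$ is a supremum of $1$-Lipschitz functions, each at most $9\phi/Q$. It is positive because, by the pigeonhole principle, $|\ell^\top a|$ can be made arbitrarily small.

[Second Claim] The Gram determinant of independent integer vectors is a positive integer. Normalizing the vectors divides it by at most $Q^{2m}$.

[Third Claim] Write $\eta=\eta(a)$, and let $q_\perp$ be the component of $q$ orthogonal to $a$. Consider the cylinder

$$G=\{q:\ Q/4\le a^\top q\le Q/2,\ \|q_\perp\|\le\eta Q/4\}.$$

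Its integer points have norm at most $Q$ and direction within $\eta$ of $a$. It suffices to show that $0$ is a convex combination of their components $q_\perp$.

If it is not, some unit $\omega\perp a$ has $\omega^\top q>0$ at all these points. The subcylinder of $G$ given by $\|q_\perp+\eta Q\omega/8\|\le\eta Q/8$ then contains no integer point. The flatness theorem gives a nonzero $\ell\in\mathbb Z^m$ with

$$|\ell^\top a|+\eta\|\ell_\perp\|\le4\phi/Q.$$

As $\eta\le1$, it follows that $|\ell^\top a|+\eta\|\ell\|\le8\phi/Q$. This contradicts the definition of $\eta$.

[Fourth Claim] If $\eta(a)>t$, then $|\ell^\top a|<9\phi/Q$ for some integer vector with $0<\|\ell\|<9\phi/(Qt)$. For each $\ell$, this band of the sphere has measure $\lesssim1/(Q\|\ell\|)$. Since $\sum_{0<\|\ell\|\le R}\|\ell\|^{-1}\lesssim R^{m-1}$, the set $\{\eta>t\}$ has measure $\lesssim Q^{-m}t^{1-m}$. Using $m\ge3$,

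$$\int_{\mathbb S}\eta\lesssim\int_0^\infty\min(1,Q^{-m}t^{1-m})\,dt\lesssim Q^{-m/(m-1)}.\qquad∎$$
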